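# A Short Convergence Proof for a Cone Interior-Point Method with a Safeguarded Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Jauny, Ghosh and Upadhayay state a global convergence theorem for an interior-point method applied to the cone scalarization of a multi-objective problem. Their algorithm leaves the choice of the Armijo step open. We show that the theorem is false for arbitrary Armijo steps, even on linear problems. It is also false for ordinary backtracking on a smooth nonconvex problem that satisfies their assumptions along the run. We then give a short proof for backtracking with one additional acceptance test, a classical safeguard on the dual residual. The proof keeps their boundedness assumption, uses their definiteness assumption only at the iterates and their interior limit points, and drops their linear independence assumption. If the positive barrier parameters decrease to zero, every limit point is a KKT point.

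*Mathematics subject classification:* 90C29, 90C30, 90C51.

*Key words:* Cone method, Interior point method, Merit function, Step size, Global convergence.

## 1. Introduction

Problems in design and control often involve several competing objectives, and their solutions are sought among the Pareto optimal points. A common approach is to solve a family of scalar problems. The cone method of Ghosh and Chakraborty [4], a relative of the Pascoletti–Serafini scalarization [10], assigns one such problem to each direction issuing from the ideal point.

In 1993, Kojima, Megiddo and Mizuno [8] analysed an interior-point method for linear programming that starts from infeasible points. Its step rule prevents the complementarity gap from vanishing faster than the infeasibility. In 1996, El-Bakry, Tapia, Tsuchiya and Zhang [3] used a condition of this kind in nonlinear programming. In 2002, Argáez and Tapia [1] worked with the quasi-central path, whose definition omits dual feasibility, and with an augmented Lagrangian merit function.

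Line-search Newton methods can fail. Wächter and Biegler [11] exhibited interior-point iterates with infeasible limits, and Byrd, Marazzi and Nocedal [2] studied convergence to singular non-stationary points. Mascarenhas [9] and Jarre and Toint [6] gave unconstrained examples by fitting an objective to prescribed iterates.

In 2024, Jauny, Ghosh and Upadhayay [7] combined the cone method with the approach of [1]. Their main result, [7, Theorem 5.2], asserts that under three assumptions the iterates have a limit point, and that this point satisfies the KKT conditions. To obtain dual feasibility, the proof infers that the Newton directions tend to zero because the step lengths are bounded below. This inference is invalid, and the theorem cannot be proved exactly as printed: Section 6 gives counterexamples.

We therefore prove the theorem for a definite choice of the step that [7] leaves open. Each step we take satisfies the conditions of [7], as read in Section 4, and also a safeguard of the type used in [3, 8]. Under the boundedness and definiteness assumptions, with barrier parameters decreasing to zero, all limit points are KKT points. Every bounded run of ordinary backtracking that has this property is itself a safeguarded run (Proposition 5.1).

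The proof consists of one compactness argument and one explicit estimate. It needs no formulas for the Newton direction, no lower bound on the merit function, no convergence to the quasi-central path and no limit of the directions. No result of [7] is assumed. The safeguard is borrowed from [3, 8], and the way of building the main counterexample from [6, 9].

Section 2 fixes notation, and Section 3 describes the Newton system. Section 4 treats the step size and states the algorithm. Section 5 proves convergence, Section 6 contains the counterexamples, and Section 7 concludes.

## 2. Preliminaries and Terminologies

Consider the minimization of $F(x)=(f_1(x),\dots,f_p(x))^\top$, $p\ge2$, subject to $\theta(x)\ge0$ and $x\ge 0$. Here $F$ and $\theta:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Vector inequalities are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

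Let $F^*$ be the ideal point, whose entries are the minima of the individual objectives, and put $f=F-F^*$. For a unit vector $\hat\beta\ge0$, the cone method solves

$$
\min\ t\quad\text{subject to}\quad \hat\beta t-f(x)-v=0,\quad \theta(x)-w=0,\quad (x,t,v,w)\ge0. \tag{2.1}
$$

Write $\mathrm x=(x,t)$ and $c=(0,\dots,0,1)^\top$. Collect the nonnegative variables and their multipliers as

$$
u=(\mathrm x,v,w),\qquad \lambda=(s,y,z),\qquad \Lambda=(u,\lambda).
$$

Both $u$ and $\lambda$ have $N=n+1+p+m$ entries. The point $\Lambda$ is *interior* if $\Lambda>0$.

## 3. Interior-Point Method

Let $J$ be the Jacobian of $\mathrm x\mapsto(\mathrm x,\ \hat\beta t-f(x),\ \theta(x))$. The dual residual, the primal residual, the complementarity products and the gap are

$$
\sigma=c-J^\top\lambda,\qquad r=\big(f(x)+v-\hat\beta t,\ w-\theta(x)\big),\qquad \pi_i=u_i\lambda_i,\qquad G=\sum_{i=1}^N\pi_i .
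$$

Put $\mathcal D_\mu=(\sigma,\ r,\ \pi-\mu e)$. The KKT points of (2.1) are the points $\Lambda\ge0$ with $\mathcal D_0(\Lambda)=0$. The Jacobian $\mathcal D'$ does not depend on $\mu$, and the Newton direction solves

$$
\mathcal D'(\Lambda)\,\Delta\Lambda=-\mathcal D_\mu(\Lambda). \tag{3.1}
$$

Thus the derivatives of $\sigma$, $r$ and $\pi$ along $\Delta\Lambda$ are $-\sigma$, $-r$ and $\mu e-\pi$.

Let $H=\sum_j y_j\nabla^2_{\mathrm x}f_j-\sum_i z_i\nabla^2_{\mathrm x}\theta_i$, $S=\operatorname{diag}(s)$ and $\mathrm X=\operatorname{diag}(\mathrm x)$. The following fact is standard.

**Lemma 3.1.** *If $H+S\mathrm X^{-1}$ is positive definite at an interior point $\Lambda$, then $\mathcal D'(\Lambda)$ is nonsingular.*

*Proof.* Let $(a,b)$ lie in the kernel, and let $a_{\mathrm x}$ be the $\mathrm x$-part of $a$. Then $a=Ja_{\mathrm x}$, $Ha_{\mathrm x}=J^\top b$ and $b_i=-\lambda_ia_i/u_i$. Hence

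$$
a_{\mathrm x}^\top Ha_{\mathrm x}=a^\top b=-\sum_i\frac{\lambda_i}{u_i}a_i^2\le-a_{\mathrm x}^\top S\mathrm X^{-1}a_{\mathrm x}.
$$

So $a_{\mathrm x}=0$, and then $a=b=0$. □

## 4. Computation of Step Size

### 4.1. Merit function

For $\mu>0$ and interior $\Lambda$, define

$$
\Psi_\mu=\frac12\|r\|^2+\sum_{i=1}^N\Big(\pi_i-\mu-\mu\log\frac{\pi_i}{\mu}\Big),\qquad
\Xi_\mu=\|r\|^2+\sum_{i=1}^N\frac{(\pi_i-\mu)^2}{\pi_i},
$$

$$
\mathcal M_{\eta,\mu}=\ell+\eta\Psi_\mu,\qquad \ell=t+(y,z)^\top r-s^\top\mathrm x .
$$

These are the functions of [7], except that a constant has been added to $\Psi_\mu$ to make each summand nonnegative. The neighbourhood of the quasi-central path is the set where $\Xi_\mu\le\gamma\mu$.

**Lemma 4.1.** *At every interior point:*

*(i) $\frac12(\|r\|^2+G)-N\mu\le\Psi_\mu\le\Xi_\mu$;*

*(ii) $\Xi_{\mu'}\le\Xi_\mu+2N\mu$ for $0<\mu'\le\mu$;*

*(iii) $\nabla\Psi_\mu^\top\Delta\Lambda=-\Xi_\mu$ for any solution of (3.1).*

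*Proof.* For (i), apply $1-1/a\le\log a\le a/2$ with $a=\pi_i/\mu$. For (ii), expand each summand of $\Xi_\mu$ as $\pi_i-2\mu+\mu^2/\pi_i$. For (iii), which is [7, (4.3)], the derivative equals $-\|r\|^2+\sum_i(1-\mu/\pi_i)(\mu-\pi_i)$. □

When $\Xi_\mu>0$, put $\tilde\eta=\nabla\ell^\top\Delta\Lambda/\Xi_\mu$. Then

$$
\nabla\mathcal M_{\eta,\mu}^\top\Delta\Lambda=-(\eta-\tilde\eta)\,\Xi_\mu. \tag{4.1}
$$

### 4.2. Sufficient decrease and the safeguard

Fix $\kappa\in(0,1)$, $\tau\in(0,1]$ and $\gamma,\tilde\delta>0$. The ratio test gives

$$
\bar\alpha=\max\{\alpha\in(0,1]:\ \Lambda+\alpha\Delta\Lambda\ge(1-\tau)\Lambda\}.
$$

Following [7, Section 4.3], call $\alpha\in(0,\bar\alpha]$ an *Armijo step* if $\Lambda^+=\Lambda+\alpha\Delta\Lambda$ is interior and

$$
\Psi_\mu(\Lambda^+)\le\Psi_\mu(\Lambda)-\kappa\alpha\,\Xi_\mu(\Lambda), \tag{4.2}
$$

$$
\mathcal M_{\eta,\mu}(\Lambda^+)\le\mathcal M_{\eta,\mu}(\Lambda)+\kappa\alpha\,\nabla\mathcal M_{\eta,\mu}(\Lambda)^\top\Delta\Lambda. \tag{4.3}
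$$

*Ordinary backtracking* takes the first Armijo step among $\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$. *Safeguarded backtracking* takes the first Armijo step in this list for which $\Lambda^+$ also satisfies

$$
\|\sigma\|\le\omega(G). \tag{4.4}
$$

Here $\omega:(0,\infty)\to(0,\infty)$ is any bounded, concave, nondecreasing function such that $\omega(0+)=0$ and the initial point satisfies (4.4). Every interior starting point admits such a function, for example

$$
\omega(a)=\big(1+\|\sigma(\Lambda^{(0)})\|\big)\min\{1,\ a/G(\Lambda^{(0)})\}.
$$

**Lemma 4.2.** *Fix $\mu,\bar\eta>0$ and a compact set $K$ of interior points on which $\mathcal D'$ is nonsingular. There is $\alpha_K>0$ with the following property. If $\Lambda\in K$ satisfies (4.4) and $\Xi_\mu(\Lambda)>\gamma\mu$, and if $\max\{0,\tilde\eta+\tilde\delta\}\le\eta\le\bar\eta$, then safeguarded backtracking stops with $\alpha\ge\alpha_K$.*

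*Proof.* The direction $\Delta\Lambda$ is continuous, hence bounded, on $K$. So $\bar\alpha$ is bounded away from zero, and for small $\alpha$ all trial points lie in one compact set of interior points. The functions $\sigma,G,\Psi_\mu,\ell$ are $C^1$ there. Their first-order expansions along $\Delta\Lambda$ therefore have remainders $o(\alpha)$, uniformly in $\Lambda\in K$.

By Lemma 4.1(iii) and (4.1), the first-order terms satisfy (4.2) and (4.3) with margins of at least $(1-\kappa)\gamma\mu\alpha$ and $(1-\kappa)\tilde\delta\gamma\mu\alpha$. Since $\eta\le\bar\eta$, both tests hold for all small $\alpha$, uniformly.

Next, for small $\alpha$,

$$
G(\Lambda^+)=(1-\alpha)G(\Lambda)+\alpha N\mu+o(\alpha)\ge(1-\alpha)G(\Lambda)+\alpha\mu .
$$

Monotonicity and concavity of $\omega$ give

$$
\omega(G(\Lambda^+))\ge(1-\alpha)\|\sigma(\Lambda)\|+\alpha\,\omega(\mu),
$$

whereas $\|\sigma(\Lambda^+)\|=(1-\alpha)\|\sigma(\Lambda)\|+o(\alpha)$. Hence (4.4) also holds for small $\alpha$, uniformly.

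So there is $\alpha_0>0$ such that $\bar\alpha\ge\alpha_0$ and every $\alpha\le\alpha_0$ passes all the tests. Take $\alpha_K=\alpha_0/2$. □

### 4.3. The algorithm and the barrier parameter

The barrier parameters may be chosen adaptively, subject to

$$
\mu_0\ge\mu_1\ge\dots>0,\qquad \mu_j\to0. \tag{4.5}
$$

The proof in [7] also takes positivity and $\mu_j\to0$ as given. The rule of [7, Section 4.5] is

$$
\mu_0=\frac{G(\Lambda^{(0)})}{p+m},\qquad \mu_{j+1}=\wp\,\Xi_{\mu_j}(\Lambda), \tag{4.6}
$$

where $\Lambda$ ends the $j$-th inner loop. If $0<\wp\gamma<1$, then $\mu_{j+1}\le\wp\gamma\mu_j$. So (4.5) holds, provided a zero value is replaced by $\wp\gamma\mu_j$.

**Algorithm 4.1** (Algorithm 4.1 of [7], for one direction $\hat\beta$ and zero stopping tolerance).

Start from an interior point $\Lambda=\Lambda^{(0)}$ and any $\eta>0$. For $j=0,1,2,\dots$, set $\mu=\mu_j$ and repeat the following *inner loop* while $\Xi_\mu(\Lambda)>\gamma\mu$.

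1. Solve (3.1).
2. Replace $\eta$ by $\max\{\eta,\tilde\eta+\tilde\delta\}$.
3. Choose an Armijo step $\alpha$, and replace $\Lambda$ by $\Lambda+\alpha\Delta\Lambda$.

The successive points are denoted by $\Lambda^{(k)}$.

**Note.** Where the pseudocode and the text of [7] differ, we follow the text. Thus (4.2) is imposed, as [7, Lemma 5.2] requires, the update uses the accepted step, and $\mu$ follows (4.6). Step 2 is [7, (4.9)] with $\delta=\eta-\tilde\eta$. The printed form of (4.3) has an extra factor $\delta$ in front of $\kappa$. We treat this as a misprint: with the stated values $\tilde\delta=2$ and $\kappa=0.85$, it would reject every sufficiently small step.

## 5. Global Convergence Results

### 5.1. Assumptions

The assumptions of [7] are as follows.

- **(A1)** The gradients $\nabla\theta_1,\dots,\nabla\theta_m$ are linearly independent for $\mathrm x\ge0$.
- **(A2)** The sequences $\mathrm x^{(k)},v^{(k)},w^{(k)},y^{(k)},z^{(k)}$ are bounded.
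- **(A3)** The matrix $H+S\mathrm X^{-1}$ is positive definite.

The points at which (A3) must hold are not specified in [7]. We require it only at the iterates and at their interior limit points. Nonsingularity at a limit point is also assumed in [7, Theorem 5.1].

### 5.2. Convergence

**Theorem 5.1.** *Run Algorithm 4.1 with safeguarded backtracking and barrier parameters satisfying (4.5). Assume (A2), and assume (A3) at the iterates and their interior limit points. Then every inner loop is finite, the sequence $\{\Lambda^{(k)}\}$ is infinite and bounded, and $\mathcal D_0(\Lambda^{(k)})\to0$. In particular, the sequence has a limit point, and every limit point is a KKT point of (2.1).*

*Proof.* By Lemma 3.1 and Lemma 4.2 with $K$ a single point, each step is well defined and every iterate satisfies (4.4). Hence $\sigma$ is bounded along the run. Since $\sigma+s$ is a continuous function of $(\mathrm x,y,z)$, (A2) shows that $s$ is bounded too. So the whole sequence is bounded.

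Suppose that the inner loop for some $\mu$ never ends. By (4.2), $\Psi_\mu$ decreases along it. Each summand of $\Psi_\mu$ is nonnegative and tends to infinity as $\pi_i\to0$, so the products $u_i\lambda_i$ are bounded away from zero. As the factors are bounded above, the closure $K$ of the iterates of this loop is a compact set of interior points.

By (A3) and Lemma 3.1, $\mathcal D'$ is nonsingular on $K$. Thus $\nabla\ell^\top\Delta\Lambda$ is bounded on $K$. Since $\Xi_\mu>\gamma\mu$ in the loop, $\tilde\eta$ is bounded, and so is $\eta$. By Lemma 4.2 and (4.2), each step lowers $\Psi_\mu$ by at least $\kappa\alpha_K\gamma\mu$. This contradicts $\Psi_\mu\ge0$, so every inner loop is finite.

Let $\bar\Lambda$ end loop $j$, and let $\Lambda$ be $\bar\Lambda$ or any iterate of loop $j+1$. By (4.2) and Lemma 4.1,

$$
\Psi_{\mu_{j+1}}(\Lambda)\le\Psi_{\mu_{j+1}}(\bar\Lambda)\le\Xi_{\mu_{j+1}}(\bar\Lambda)\le(\gamma+2N)\mu_j .
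$$

Lemma 4.1(i) now gives

$$
\|r(\Lambda)\|^2+G(\Lambda)\le2(\gamma+3N)\,\mu_j . \tag{5.1}
$$

Since $G>0$ at interior points and $\mu_j\to0$, no point remains current forever, so the sequence is infinite. By (5.1), $r\to0$ and $\pi\to0$. By (4.4), $\sigma\to0$. Every limit point is therefore nonnegative and satisfies $\mathcal D_0=0$. □

The freedom in $\omega$ means that the theorem omits no bounded run of ordinary backtracking for which its conclusion is true.

**Proposition 5.1.** *Suppose ordinary backtracking generates an infinite bounded sequence whose limit points are all KKT points. Then, for some admissible $\omega$, safeguarded backtracking generates the same sequence.*

*Proof.* Let $\sigma_k$ and $G_k>0$ be the values at $\Lambda^{(k)}$. By hypothesis $\sigma_k\to0$. Put

$$
\omega(a)=\min\{1,a\}+\inf\{b_0+b_1a:\ b_0,b_1\ge0,\ \ \|\sigma_k\|\le b_0+b_1G_k\text{ for all }k\}.
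$$

This function is positive, concave and nondecreasing. Taking $b_1=0$ shows that it is bounded. For each $b_0>0$, only finitely many $\|\sigma_k\|$ exceed $b_0$, so some $b_1$ is feasible. Hence $\omega(0+)=0$. All iterates satisfy (4.4), so the safeguard changes no decision of the line search. □

## 6. Counterexamples

### 6.1. Arbitrary Armijo steps

Take any problem with linear data that satisfies (A1). Then $H=0$, so (A3) holds at every interior point. Choose $\varepsilon>0$ so that the closed ball of radius $\varepsilon$ about $\Lambda^{(0)}$ consists of interior points.

At each iteration, all sufficiently small steps are Armijo steps. We may therefore choose them with $\|\Lambda^{(k+1)}-\Lambda^{(k)}\|\le\varepsilon2^{-k-1}$. Then (A2) holds and the iterates converge to an interior point. There $G>0$, so the limit is not a KKT point.

Some step rule must therefore be specified. We now show that the usual one is not enough.

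### 6.2. Ordinary backtracking

**Theorem 6.1.** *Let $\kappa=0.85$, $\tilde\delta=2$, $\gamma=8$, $\wp=10^{-3}$, $\tau=0.9995$ and $\eta>0$. There are a nonconvex $C^\infty$ problem with $n=3$, $p=2$, $m=0$ and an interior starting point for which Algorithm 4.1, with rule (4.6) and ordinary backtracking, behaves as follows.*

*(i) Assumptions (A1) and (A2) hold, (A3) holds at every iterate, and no limit point is interior.*

*(ii) Every step has length $1$, and the barrier parameters tend to zero.*

*(iii) No limit point is a KKT point, even if its multipliers are replaced by others.*

*Proof.* We number the iterates from a sufficiently large index $k_0$. Constants in $O(\cdot)$ are independent of $k$ and $k_0$. A superscript $+$ refers to index $k+1$, and $\Delta$ denotes the increment from $k$ to $k+1$. Put $\varepsilon_k=\wp^{k/2}$, so that $\varepsilon_k=o(2^{-k})$.

*Step 1: the iterates.* Let $\mu_{k_0}=\wp^{k_0}/8$, and $\mu_k=\wp^k$ for $k>k_0$. The six complementary pairs are

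$$
(x_1,s_1),\quad(s_2,x_2),\quad(x_3,s_3),\quad(t,s_4),\quad(y_1,v_1),\quad(y_2,v_2).
$$

At index $k$, prescribe their first members by

$$
x_1=10^6+\frac{(-1)^k}2,\qquad s_2=1,\qquad x_3=1+\frac1k,\qquad t=1+2^{-k},\qquad y_1=y_2=\frac{1-s_4}{\sqrt2}.
$$

The second members are determined by the products. Set $\pi_i=\wp^{k_0}/24$ at index $k_0$, and then

$$
\pi_i^+=R_i\big(\mu_{k+1}-(R_i-1)\pi_i\big), \tag{6.1}
$$

where $R_i$ is the ratio of the new to the old value of the first member. The pair $(t,s_4)$ is updated before the last two. Equation (6.1) is equivalent to the Newton equation $\lambda_i\Delta u_i+u_i\Delta\lambda_i=\mu_{k+1}-\pi_i$.

Put $P_i=\pi_i/\mu_{k+1}$. If $P_i\le1010$ and $|R_i-1|\le2\cdot10^{-6}$, then (6.1) gives $\pi_i^+/\mu_{k+1}\in[0.99,1.01]$. For large $k_0$, the bound on $R_i$ is clear for the first four pairs. It then follows for the last two, because $s_4$ and $s_4^+$ are $O(\wp^k)$. By induction,

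$$
P_i=125/3\quad(k=k_0),\qquad 990\le P_i\le1010\quad(k>k_0). \tag{6.2}
$$

All second members are positive and $O(\wp^k)$, and $v_1=v_2$.

Define $\varrho_k\ge0$ by

$$
2\varrho_k^2+\sum_{i=1}^6\frac{(\pi_i-\mu_k)^2}{\pi_i}=\wp^k . \tag{6.3}
$$

At $k_0$ the sum equals $\wp^{k_0}$, so $\varrho_{k_0}=0$. For $k>k_0$ the sum is less than $\wp^k$. Thus $\varrho_k$ exists and is $O(\varepsilon_k)$.

*Step 2: the objectives.* Take $\hat\beta=(1,1)/\sqrt2$ and $f_1=f_2=\varphi/\sqrt2$. The function $\varphi$ will have minimum $0$ on $x\ge0$, so that $F^*=0$. Write

$$
\bar y=\hat\beta^\top y=1-s_4,\qquad \bar s=(s_1,s_2,s_3),\qquad d=\Delta x .
$$

Then $\sigma=(\bar y\nabla\varphi-\bar s,\ 1-s_4-\bar y)$.

Let $\varphi_k,q_k,Q_k$ be the value, gradient and Hessian to be assigned to $\varphi$ at $x^{(k)}$. We want $r(\Lambda^{(k)})=(\varrho_k,\varrho_k)$, and we want $\Lambda^+-\Lambda$ to solve (3.1) with $\mu=\mu_{k+1}$. The complementarity rows and the last row of $\sigma$ hold already. The remaining conditions are

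$$
\varphi_k=t+\sqrt2(\varrho_k-v_1),\qquad
\bar y^+q_k=\bar s^+-\bar y\,Q_kd,\qquad
q_k^\top d=\Delta t-\sqrt2(\varrho_k+\Delta v_1). \tag{6.4}
$$

Take

$$
Q_k=\begin{pmatrix}a_k&2d_1&0\\2d_1&0&0\\0&0&0\end{pmatrix},
$$

and let the first two equations define $\varphi_k$ and $q_k$. Since $d_1=-(-1)^k$, we have $d^\top Q_kd=a_k+4d_2$. The third equation therefore holds when

$$
a_k=\frac{d^\top\bar s^+-\bar y^+\big(\Delta t-\sqrt2(\varrho_k+\Delta v_1)\big)}{\bar y}-4d_2=2^{-k-1}+O(\varepsilon_k).
$$

It follows that $\varphi_k=1+O(2^{-k})$ and $q_k=(0,-1,0)+O(2^{-k})$.

Hence $\varphi_k,q_k,Q_k$ differ by $O(2^{-k})$ from the value, gradient and Hessian at $x^{(k)}$ of the polynomial

$$
\psi(x)=1-x_2\Big(\tfrac12+2(x_1-10^6)^2\Big).
$$

Let $T_k$ be the quadratic polynomial having these differences as its value, gradient and Hessian at $x^{(k)}$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the unit ball. Put

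$$
\tilde\varphi(x)=\psi(x)+\sum_{k\ge k_0}\chi\big(5k^2(x-x^{(k)})\big)\,T_k(x).
$$

The supports are disjoint, because the third coordinates of $x^{(k)}$ and $x^{(l)}$ differ by at least $1/(2k^2)$ for $l>k$. Derivatives of order $j$ of the $k$-th term are $O(k^{2j}2^{-k})$, so $\tilde\varphi$ is $C^\infty$.

Finally, set $\varphi=\zeta\circ\tilde\varphi$, where $\zeta\ge0$ is smooth, vanishes on $(-\infty,0]$, and is the identity on $[\frac12,\infty)$. Then $\varphi$ has the assigned data at each $x^{(k)}$. It is nonnegative and vanishes for $x_2\ge2$, so its minimum is $0$.

*Step 3: the assumptions.* Assumption (A1) is vacuous, and (A2) is clear. Apart from two positive diagonal entries, $H+S\mathrm X^{-1}$ consists of the block

$$
\begin{pmatrix}\bar ya_k+s_1/x_1&2\bar yd_1\\2\bar yd_1&1/x_2\end{pmatrix}.
$$

Its diagonal is positive. Its determinant is at least $\bar ya_k/x_2-4\bar y^2$, which is positive because $x_2=O(\wp^k)$. No limit point is interior, since $x_2\to0$. This proves (i).

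*Step 4: the algorithm generates these iterates.* At the start, $G/(p+m)=\mu_{k_0}$. By (6.3),

$$
\Xi_{\mu_k}(\Lambda^{(k)})=\wp^k\le\gamma\mu_k .
$$

So $\Lambda^{(k)}$ ends the loop for $\mu_k$, and (4.6) returns $\mu:=\mu_{k+1}$. By (6.2), $\Xi_\mu(\Lambda^{(k)})>8\mu$, so a Newton step is taken.

Each variable is multiplied by $R_i$ or by $\pi_i^+/(R_i\pi_i)$. Both factors exceed $0.0005=1-\tau$, so $\bar\alpha=1$.

To check (4.2), use $\Psi_\mu(\Lambda^+)\le\Xi_\mu(\Lambda^+)=\mu$ and $\Xi_\mu(\Lambda)\le\|r\|^2+\mu\sum_iP_i$. These give

$$
\frac{\Psi_\mu(\Lambda)-\kappa\,\Xi_\mu(\Lambda)-\Psi_\mu(\Lambda^+)}{\mu}\ \ge\ \sum_{i=1}^6\big(0.15P_i-1-\log P_i\big)-0.35\frac{\|r\|^2}{\mu}-1 .
$$

At $k_0$ we have $r=0$, and each summand exceeds $1.5$. For $k>k_0$ we have $\|r\|^2\le1000\mu$, and each summand exceeds $140$. The right side is positive in both cases.

To check (4.3), note that

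$$
\ell=t+O(\varepsilon_k),\qquad
\nabla\ell^\top\Delta\Lambda=\Delta t+r^\top(\Delta y-y)-\sum_{i=1}^4(\mu-\pi_i)=-2^{-k-1}+O(\varepsilon_k).
$$

Also, $\Psi_\mu$ and $\Xi_\mu$ are $O(\wp^k)$ at $\Lambda$ and at $\Lambda^+$. Thus $\tilde\eta<-\tilde\delta$, and $\eta$ never changes. Both $\mathcal M_{\eta,\mu}(\Lambda^+)-\mathcal M_{\eta,\mu}(\Lambda)$ and $\nabla\mathcal M_{\eta,\mu}^\top\Delta\Lambda$ equal $-2^{-k-1}+O(\varepsilon_k)$. Since $\kappa<1$, (4.3) holds with $\alpha=1$. This proves (ii).

*Step 5: the limit points.* There are two limit points, with

$$
x^*=(10^6\pm\tfrac12,\ 0,\ 1),\qquad t^*=1,\qquad \nabla\varphi(x^*)=\lim_k q_k=(0,-1,0).
$$

Suppose some multipliers made one of them a KKT point. Then $t^*>0$ would force $s_4=0$, and hence $\bar y=1$. This gives $s_2=\bar y\,\partial_2\varphi(x^*)=-1<0$, a contradiction. This proves (iii). □

In this example $\alpha=1$ and $|\Delta x_1|=1$ at every step, which contradicts the inference made in the proof of [7, Theorem 5.2]. The limits are not even weakly Pareto optimal, since increasing $x_2$ lowers both objectives.

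## 7. Conclusions

The convergence theorem of [7] depends on how the step is chosen. It fails for arbitrary Armijo steps, and it fails for ordinary backtracking when (A3) is assumed along the run. With the safeguard (4.4) and barrier parameters decreasing to zero, it follows by a short argument from (A2) and (A3), without (A1), and it holds for all limit points.

One case is not settled here. If (A3) is demanded at every interior point, then letting $s\to0$ shows that the $f_j$ are convex and the $\theta_i$ are concave on the orthant. Theorem 5.1 and the example of Section 6.1 still apply under this stronger hypothesis, but Theorem 6.1 does not. We do not know whether ordinary backtracking suffices in that case.
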